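# THE COST OF MONOTONE INVERSION OF RELAY CIRCUITS ON SURFACES

Claude

*Autonomous unpublished manuscript*

*A two-pole relay circuit of $m$ elements, drawn together with its supply branch on a fixed closed surface, is to be inverted using only the inverses of its elements. On the sphere $m$ contacts are known to suffice. It is proved that the worst case is asymptotically $2m$ contacts on the projective plane and of order $m^{3/2}$ on every other surface. The order $m^{3/2}$ is already required by a plane grid whose poles do not lie on a common contour, even if the inverse may contain rectifiers.*

## Posing of the Problem

Graphic inversion exchanges the nodes and contours of a circuit and replaces each element by its inverse. It preserves the number of elements, but it requires that the circuit and its source be drawn in the plane without intersections [1]. Oifa [2] treats the remaining circuits by splitting them into a sum of plane circuits, inverting the terms, joining the results in series and simplifying. He remarks that simplification does not always restore the original number of elements. We ask how many contacts are really needed, and how this number depends on the surface on which the circuit can be drawn.

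By a *circuit* $G$ we mean a connected graph with two poles $X$, $Y$, whose $m$ edges are independent elements. Its state is given by the set $T$ of open elements. We say that $T$ *breaks* $G$ if every path from $X$ to $Y$ meets $T$.

An *inverse* of $G$ is a graph with two poles $V$, $W$, which conducts exactly when $T$ breaks $G$. Each of its edges is a contact $\bar e$, closed exactly when $e\in T$. A contact may be repeated any number of times, but noninverted elements are not used. Thus all inverses in this paper are *monotone*, as are those produced in [2]. The least number of contacts in an inverse is denoted by $I(G)$.

Let $\hat G$ be $G$ together with a supply branch $e_0$ joining the poles. We say that $G$ *lies on* a closed connected surface $\Sigma$ if $\hat G$ can be drawn on $\Sigma$ without intersections. Let $I_\Sigma(m)$ be the largest value of $I(G)$ for such circuits with at most $m$ elements.

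Our principal example is the *cylindrical circuit* $Z(p,q)$, where $p\ge2$, $q\ge3$. Its nodes are the pairs $(x,y)$, with $x$ taken modulo $q$ and $0\le y\le p$. All the nodes $(x,0)$ are merged into $X$, and all the nodes $(x,p)$ into $Y$. The element of *chain* $x$ at *level* $y$ joins $(x,y)$ to $(x,y+1)$. For $0<y<p$, a *ring element* joins $(x,y)$ to $(x+1,y)$. There are $(2p-1)q$ elements. The circuit itself can be drawn in the plane, but the rings separate its poles.

**Theorem 1.** *For monotone inversion of the cylindrical circuit,*
$$\frac{1}{1152}\,pq\min(p,q)\ \le\ I(Z(p,q))\ \le\ 8\,pq\min(p,q).$$
*The lower bound remains valid if the inverse may also contain any number of rectifiers, which are not counted.*

**Theorem 2.** *For monotone inversion of circuits lying on $\Sigma$:*

*a) if $\Sigma$ is the sphere, then $I_\Sigma(m)=m$;*

*b) if $\Sigma$ is the projective plane, then $2m-O(\sqrt m)\le I_\Sigma(m)\le 2m$;*

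*c) if $\Sigma$ is any other closed surface, then $c\,m^{3/2}\le I_\Sigma(m)\le c_\Sigma\, m^{3/2}$, where $c>0$ is absolute and $c_\Sigma$ depends only on $\Sigma$.*

Part a) is classical. Whitney's planarity criterion [3] explains why repetitions appear outside the plane, but does not estimate their number. If noninverted elements are allowed, every circuit can be inverted at polynomial cost, by a theorem of Nisan and Ta-Shma [4]. In the monotone setting, Grigni and Sipser [5] obtained a superpolynomial lower bound for the complement of connectivity. Their bound concerns complete graphs, whose genus is unbounded.

Reductions of toroidal connectivity problems to plane ones, and of plane ones to their complements, are given in [6], where only polynomial size matters. The description of cuts by coverings of the dual graph, which we use for the upper bounds, comes from minimum-cut algorithms [7]. The order $pq\min(p,q)$ also occurs in [8] for a different quantity, the number of star–triangle and series–parallel steps needed to reduce a cylindrical grid. We know of no published superlinear lower bound for inversion on a fixed surface.

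## Inversion by Repetition of Contours

We begin with the upper bounds in Theorem 2. Standard facts about graphs on surfaces are taken from [9].

Passing if necessary to a surface of larger Euler characteristic, we may suppose that every face of the drawing of $\hat G$ is a disc. Let this characteristic be $2-g$. We call the faces *contours*. They are the nodes of the dual graph $H$, in which each edge of $\hat G$ joins the contours on its two sides.

All sums in this section are taken modulo 2, except when contacts are counted. Let $\partial e$ be the formal sum of the ends of $e$ in $H$. A set of edges is *even* if the sum of its $\partial e$ is zero. A *cut* is the set of edges of $\hat G$ having exactly one end in some given set of nodes.

Every cut is even, since the edges at one node bound a face of $H$. If $\hat G$ has $v$ nodes and $f$ contours, the cuts form a space of dimension $v-1$. By Euler's formula, the even sets form a space of dimension $(m+1)-f+1=v-1+g$. Hence we can give each edge a vector $\lambda(e)\in\mathbb F_2^g$ so that an even set is a cut exactly when its vectors sum to zero. Put $\psi(e)=(\partial e,\lambda(e))$.

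The set $T$ breaks $G$ exactly when some cut contains $e_0$ and is contained in $T\cup\{e_0\}$. This means that
$$\psi(e_0)=\sum_{e\in U}\psi(e)\qquad\text{for some }U\subseteq T. \tag{1}$$

Formula (1) gives a test against false paths. Suppose that the nodes of a proposed inverse carry vectors, that the ends of each contact $\bar e$ differ by $\psi(e)$, and that the poles differ by $\psi(e_0)$. Summing along a conducting path gives (1). Such a circuit therefore conducts only when $T$ breaks $G$.

For a subgraph $R$ of $H-e_0$, let $R^*$ be the following circuit. Its nodes are the pairs $(A,\xi)$, where $A$ is a node of $R$ and $\xi\in\mathbb F_2^g$. For each edge $e=AB$ of $R$ and each $\xi$, a contact $\bar e$ joins $(A,\xi)$ to $(B,\xi+\lambda(e))$.

Let $A_0$, $B_0$ be the ends of $e_0$ in $H$. The *basic circuit* is $(H-e_0)^*$, with poles
$$V=(A_0,0),\qquad W=(B_0,\lambda(e_0)).$$
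It has $2^gm$ contacts. It passes the test when the node $(A,\xi)$ is given the vector $(A_0+A,\xi)$.

**The sphere and the projective plane.** Here $g\le1$, and we show that the basic circuit is already an inverse. Let $U$ satisfy (1), and let $U_0$ be the component containing $e_0$ of the even subgraph $U\cup\{e_0\}$ of $H$.

Suppose that the $\lambda$-sum of $U_0$ is zero. Removing $e_0$ from an Euler tour of $U_0$ leaves a walk from $A_0$ to $B_0$ with $\lambda$-sum $\lambda(e_0)$. This walk gives a conducting path from $V$ to $W$.

Otherwise $g=1$, and another component also has nonzero sum. Each of the two components contains a simple cycle with nonzero sum. These cycles are not cuts, so neither separates the surface. But any two nonseparating simple closed curves on the projective plane intersect, a contradiction.

This proves the upper bounds in a) and b). A chain of $m$ elements gives equality in a).

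**Other surfaces.** We use the separator theorem of [10]. In a graph with $s$ nodes and no $K_t$ minor, one can delete at most $t^{3/2}\sqrt s$ nodes and divide the rest into two parts, each of at most $2s/3$ nodes, with no edge between them. It applies to all subgraphs of $H$, with $t$ depending only on $\Sigma$.

Apply it to $R=H-e_0$, and record the pair $(R,C)$ for every deleted node $C$. Continue with the subgraphs induced on the two parts until no nodes remain. Every cycle of $H-e_0$ lies in $R$ and passes through $C$ for some recorded pair. Indeed, it must meet the separator of the last subgraph that contains it entirely.

At depth $i$ the subgraphs are disjoint and have at most $(2/3)^if$ nodes each. The total number of edges in all recorded pairs is thus at most
$$m\,t^{3/2}\sqrt f\,\sum_{i\ge0}(2/3)^{i/2}\ \le\ 6\,t^{3/2}m\sqrt{m+2}.$$

For each recorded pair take a new copy of $R^*$. For every $\xi$, merge its node $(C,\xi)$ with the node $(B_0,\xi)$ of the basic circuit. The enlarged circuit passes the test when the node $(A,\xi)$ of this copy is given the vector $(A_0+B_0+C+A,\xi)$.

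Conversely, a set $U$ satisfying (1) splits into a path from $A_0$ to $B_0$, possibly empty, and several cycles. Follow the path in the basic circuit, and then each cycle in a copy belonging to it. The second coordinate accumulates the sum $\lambda(e_0)$, so we arrive at $W$.

The enlarged circuit is therefore an inverse, and
$$I(G)\le 2^gm\left(1+6t^{3/2}\sqrt{m+2}\right).$$
This is the upper bound in c).

## Inversion of the Cylindrical Circuit

We give two constructions for $Z=Z(p,q)$. Together they prove the upper bound in Theorem 1.

**Unrolling the circuit** (compare [6]). Cut the $p-1$ ring elements between chains $q-1$ and $0$. Lay $p$ copies of the resulting strip side by side, with common poles, and join consecutive strips by copies of the cut elements. The new circuit lies on the sphere and has fewer than $2p^2q$ elements.

A conducting path in the new circuit projects to a conducting walk in $Z$. Conversely, a simple path in $Z$ uses the cut elements at most $p-1$ times, and so can be traced within $p$ consecutive strips. The two circuits are thus equivalent, and graphic inversion gives $I(Z)\le 2p^2q$.

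**Tracing a cut by two points.** Now let $H$ be the plane dual of $Z$, without the supply branch. It consists of $p$ layers. Each layer is a cycle of $q$ contours whose edges are the chain elements of one level, and the ring elements join consecutive layers.

Put $\lambda(e)=1$ on chain $0$ and $\lambda(e)=0$ elsewhere. A set $T$ breaks $Z$ exactly when it contains a cycle of $H$ that separates the poles, that is, a cycle of odd $\lambda$-sum.

Take as nodes the triples $(A,B,\xi)$, where $A$ and $B$ are contours of the same layer and $\xi\in\mathbb F_2$. There are two kinds of branches:

1. One of the points $A$, $B$ moves along an edge $e$ of its layer, and $\xi$ changes by $\lambda(e)$. The branch is the contact $\bar e$.
2. Both points move to the next layer, along edges $e$ and $e'$. The branch consists of $\bar e$ and $\bar e'$ in series.

Merge all nodes $(A,A,0)$ into $V$ and all nodes $(A,A,1)$ into $W$. Each kind of branch uses at most $4pq^2$ contacts.

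Sum the changes of $(A+B,\xi)$ along a conducting path. We find that the edges used an odd number of times form an even set of odd $\lambda$-sum. Hence $T$ breaks $Z$.

Conversely, let $T$ contain a cycle of odd sum. If it lies in one layer, one point goes round it while the other waits. Otherwise divide it into two arcs, running from one of its lowest nodes to one of its highest. It suffices to show that two points can traverse these arcs, with backward steps allowed, while remaining in a common layer. They then cross each edge of the cycle an odd number of times, and so pass from $V$ to $W$.

This is the known mountain-climbing lemma [11], and we include its short proof. Within a layer one point can move while the other waits, so we contract the edges within layers. The arcs become height sequences $\alpha_0,\dots,\alpha_r$ and $\beta_0,\dots,\beta_s$ with steps $\pm1$. Both begin at their common minimum and end at their common maximum.

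Form a graph on the pairs $(i,j)$ with $\alpha_i=\beta_j$, joining two pairs when both indices differ by one. The degree of $(i,j)$ is $uu'+dd'$. Here $u$, $d$ count the higher and lower neighbours of $i$, and $u'$, $d'$ those of $j$. This degree is one at $(0,0)$ and $(r,s)$, and is even elsewhere. These two pairs therefore lie in the same component, as required.

Thus $I(Z)\le 8pq^2$.

## Limits of Simplification of the Inverse Circuit

We now prove the lower bound in Theorem 1. Formula (1) is a monotone span program [12] with only $m$ rows, so lower bounds for span programs cannot help. We shall instead assign to each of many cuts a contact at which a suitable property changes. This general scheme is familiar from Razborov's work on contact-rectifier circuits [13]. The property used here rests on the ordering of the cuts along the cylinder.

Every chain element must occur in an inverse. This gives $pq$ contacts and settles the cases $p=2$ and $q\le5$. Assume that $p\ge3$ and $q\ge6$, and put
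$$\ell=\lfloor q/3\rfloor,\qquad n=\left\lfloor \tfrac12\min(p-1,\ell)\right\rfloor\ge1 .$$

Fix an inverse $N$, possibly with rectifiers. Replace each contact $\bar e$ by two opposite arcs labelled $e$, and each rectifier by an unlabelled arc. Then $T$ breaks $Z$ exactly when $N$ has a directed path from $V$ to $W$ with all labels in $T$.

**A family of cuts.** Fix integers $x_0$ and $h$ with $0\le x_0<\ell$ and $0\le h\le p-1-2n$. We *mark* the chains $x_0$, $x_0+\ell$, $x_0+2\ell$, together with their elements, and number these chains 1, 2, 3. They divide the cylinder into three sectors, each of width at least $2n$. Any two marked chains bound one of the sectors.

Let $a=(a_1,a_2,a_3)$ have coordinates in $\{h,h+2,\dots,h+2n\}$. Define $z(x)$ to be $a_i$ on marked chain $i$. Within each sector, define it by linear interpolation, rounded down. Put
$$S(a)=\{(x,y):\ y\le z(x)\}.$$
This set contains $X$ but not $Y$.

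Let $D(a)$ be the set of elements with exactly one end in $S(a)$. It breaks $Z$ and contains exactly one element of each chain. Its marked elements are denoted by $f_1(a)$, $f_2(a)$, $f_3(a)$; the element $f_i(a)$ lies at level $a_i$. We need two properties of this family.

**(A)** If $b\le a$ in every coordinate, then $S(b)\subseteq S(a)$.

**(B)** Let $b$ be obtained from $a$ by lowering two coordinates $a_j$, $a_k$ by 2. Then the nodes of $S(a)\setminus S(b)$ on marked chains $j$ and $k$ are joined to one another within $S(a)\setminus S(b)$.

Property (A) is immediate. For (B), note that throughout the sector between these two chains, $z$ is lowered by exactly 2. Each chain of the sector thus has two adjacent nodes in the difference, at heights $z(x)-1$ and $z(x)$. The slope of the interpolation is at most 1 in absolute value, so $|z(x+1)-z(x)|\le1$. Hence a ring element joins the pairs of nodes on neighbouring chains.

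**Admissible sets and good arcs.** We call a set $T$ of elements *$(a,i)$-admissible* if:

1. no element of $T$ has both ends in $S(a)$;
2. for each of the two indices $j\ne i$, the element $f_j(a)$ is not in $T$, and its upper end is joined to $Y$ by a path using no node of $S(a)$ and no element of $T$.

A path as in condition 2 also avoids $D(a)$, since it has no node in $S(a)$.

An arc of $N$ labelled $f_i(a)$ is *good for $a$* if, for some $(a,i)$-admissible $T$, a directed path with all labels in $T$ leads from the head of the arc to $W$.

**Lemma 1.** *If an arc labelled $f_i(a)$ is good for $a$, then it is good for every $b\le a$ with $b_i=a_i$.*

*Proof.* We show that an $(a,i)$-admissible set $T$ is $(b,i)$-admissible. Condition 1 follows from (A).

Let $j\ne i$. The elements of marked chain $j$ below $f_j(a)$ have both ends in $S(a)$. Thus neither they nor $f_j(a)$ belong to $T$, and in particular $f_j(b)\notin T$. From the upper end of $f_j(b)$, ascend the chain to the upper end of $f_j(a)$, and continue by the path given for $a$. This route avoids $S(b)$ and $T$. ∎

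**Lemma 2.** *Let all coordinates of $a$ exceed $h$. Then for some $i$ there is an arc labelled $f_i(a)$ which is not good for $a$, but is good for the triple obtained by lowering the other two coordinates by 2.*

*Proof.* Write $D=D(a)$ and $f_j=f_j(a)$. Since $D$ breaks $Z$, there is a directed path from $V$ to $W$ with labels in $D$. Some of its arcs have marked labels, since opening only unmarked elements does not break $Z$. Consider these arcs in their order along the path.

*The last of them is good for $a$.* Take $T=D\setminus\{f_1,f_2,f_3\}$. The marked chains supply the paths required in condition 2.

*The first of them is not good for $a$.* Suppose that it is good, with label $f_i$ and admissible set $T$. Choose $j\ne i$ and open the elements of $T\cup(D\setminus\{f_j\})$. Then $N$ conducts: follow the original path through the first marked arc, and then the path with labels in $T$. But $Z$ conducts as well: ascend marked chain $j$ through $f_j$, and continue by the path in condition 2. This is a contradiction.

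There are consequently two successive marked arcs $\kappa$, $\kappa'$ such that $\kappa$ is not good for $a$ and $\kappa'$ is good. Let their labels be $f_i$, $f_{i'}$, where possibly $i=i'$. Let $T'$ be an admissible set witnessing that $\kappa'$ is good. Choose $j\notin\{i,i'\}$, and let $k$ be the index different from $i$ and $j$. Put
$$T=T'\cup(D\setminus\{f_j\}).$$
From the head of $\kappa$ we can follow the original path through $\kappa'$ and then reach $W$, using only labels in $T$.

Let $b$ be obtained from $a$ by lowering $a_j$ and $a_k$ by 2. It remains to check that $T$ is $(b,i)$-admissible. No element of $T$ has both ends in $S(a)$. This gives condition 1, and also shows that $f_j(b)$ and $f_k(b)$ are not in $T$.

By (B), the upper ends of both these elements are joined to the lower end of $f_j$ within $S(a)\setminus S(b)$. These routes avoid $T$, since they lie within $S(a)$. Since $j\ne i'$, we have $f_j\notin T'$, and hence $f_j\notin T$. Cross $f_j$ and continue to $Y$ by the path that condition 2 provides for $T'$. That path avoids $S(a)$, $T'$ and $D$. Both complete routes therefore avoid $S(b)$ and $T$. ∎

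**Counting the contacts.** Assign each of the $n^3$ triples with coordinates greater than $h$ to an arc given by Lemma 2. The label of that arc determines $i$ and $a_i$. Let $j<k$ be the other two indices.

Two distinct triples assigned to the same arc cannot have the same difference $a_j-a_k$. Otherwise the smaller triple would be obtained from the larger by lowering both these coordinates by at least 2. Lemmas 2 and 1 would then make the arc good for the smaller triple, contrary to its assignment.

The difference takes only $2n-1$ values. Thus at least
$$\frac{n^3}{2n-1}>\frac{n^2}{2}$$
arcs have labels on the marked chains at levels $h<y\le h+2n$.

Now let $x_0$ take its $\ell$ values, and let $h=0,2n,4n,\dots$. There are $\lfloor (p-1)/(2n)\rfloor\ge (p-1)/(4n)$ permissible values of $h$. Different choices concern disjoint sets of labels, so the bounds add. Each contact gave two arcs, and so $N$ has at least
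$$\frac12\cdot\ell\cdot\frac{p-1}{4n}\cdot\frac{n^2}{2}=\frac{\ell(p-1)n}{16}$$
contacts. Finally, $\ell\ge q/4$, $p-1\ge 2p/3$ and $n\ge\min(p,q)/12$. This completes the proof of Theorem 1.

**The lower bound in Theorem 2c).** Draw $Z(p,p)$ on the sphere, and lead the supply branch over a handle joining a face at $X$ to a face at $Y$. According to the way the handle is attached, we obtain the torus or the Klein bottle. Every closed surface other than the sphere and the projective plane arises from one of these by adding handles or cross-caps. So $Z(p,p)$ lies on every such surface.

This circuit has fewer than $2p^2$ elements and needs at least $p^3/1152$ contacts. Taking $p=\lfloor\sqrt{m/2}\rfloor$ gives the bound for $m\ge18$. For smaller $m$ it follows from $I_\Sigma(m)\ge m$.

## Inversion of Circuits with One Intersection

It remains to prove the lower bound in Theorem 2b). Let $K$ be the circuit of eight elements for which $\hat K$ is the complete bipartite graph $K_{3,3}$. We first recall why every inverse of $K$ must repeat a contact.

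Suppose that an inverse $N$ has no repetitions. Discard its isolated nodes and add a supply branch $e_0$, obtaining $\hat N$. The cycles of $\hat N$ through $e_0$ are then precisely the minimal cuts of $K_{3,3}$ through $e_0$. Every element lies in such a cut, so the cycle matroid of $\hat N$ is connected.

By Lehman's theorem [14], a connected matroid is determined by its minimal dependent sets containing a given element. Hence all the cycles of $\hat N$ coincide with the minimal cuts of $K_{3,3}$. By Whitney's theorem [3], a graph whose minimal cuts are the cycles of another graph is planar. This is a contradiction.

Now let $Q_n$ be the square grid of $n\times n$ nodes, with poles at two opposite corners and one additional element joining the other two corners. It has $m_n=2n(n-1)+1$ elements. Outside the square, the additional element and the supply branch intersect once. Putting a cross-cap at that point shows that $Q_n$ lies on the projective plane. We show that almost all its elements are repeated in any inverse.

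Draw $K_{3,3}$ on the sphere with one intersection, and let $e_0$ be one of the two intersecting edges. Remove a small disc about the intersection, and choose a point outside it on each of the other eight edges. Deform the remaining disc into a square so that the four cut ends lie at the corners and the eight points lie on one horizontal line.

All degrees are at most three, so this drawing can be redrawn along the lines of an $r\times r$ grid, for some absolute constant $r$. We arrange that the chosen points lie on eight disjoint interior horizontal edges of one row.

Take any row of $Q_n$ at distance at least $r$ from the top and bottom. In it take any eight horizontal elements, separated from one another and from the sides by at least $r$ elements. By inserting rows and columns, we can stretch the fixed drawing so that its eight chosen edges become these elements.

Open all elements off the drawing. Short-circuit the additional element, and all elements on the drawing except the chosen eight. What remains is $K$. The corresponding substitutions turn any inverse of $Q_n$ into an inverse of $K$, so at least one of the eight elements is repeated in it.

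It follows that each such row has fewer than $10(r+1)$ horizontal elements that are not repeated, for otherwise eight suitably separated ones could be selected. Reflection in the diagonal through the poles gives the same conclusion for columns. Only $O(n)$ elements lie in the excluded rows and columns. Therefore
$$I(Q_n)\ge 2m_n-O(n).$$
Choosing the largest $n$ with $m_n\le m$ completes the proof of Theorem 2.

## SUMMARY

First, the worst-case cost of monotone inversion on a fixed surface has exactly three forms. The number of elements is preserved on the sphere, is asymptotically doubled on the projective plane, and is multiplied by a factor of order $\sqrt m$ on every other surface.

Second, doubling is already forced by a single intersection. The factor $\sqrt m$ is already forced by a circuit with no intersections among its own elements, when its poles lie on different contours.

Third, for $Z(p,q)$ with $p\le q$, unrolling followed by graphic inversion is optimal among monotone inverses up to a constant factor. Neither subsequent simplification nor the use of rectifiers improves its order.

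The lower bounds are not asserted for inverses that also contain noninverted elements. The best dependence of $c_\Sigma$ on the surface is not determined here.

## LITERATURE CITED

[1] C. E. Shannon, "A symbolic analysis of relay and switching circuits," Trans. AIEE 57 (1938).

[2] I. L. Oifa, "Inversion as a way to rationalize class H relay circuits," Automation and Remote Control 20, 12 (1959), pp. 1595–1600.

[3] H. Whitney, "Non-separable and planar graphs," Trans. Amer. Math. Soc. 34 (1932).

[4] N. Nisan and A. Ta-Shma, "Symmetric logspace is closed under complement," Proc. 27th ACM Symposium on Theory of Computing (1995), pp. 140–146.

[5] M. Grigni and M. Sipser, "Monotone complexity," in the book: Boolean Function Complexity, edited by M. S. Paterson (Cambridge University Press, 1992).

[6] E. Allender, S. Datta and S. Roy, "The directed planar reachability problem," Proc. FSTTCS (2005); ECCC Report TR05-148.

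[7] E. W. Chambers, J. Erickson, K. Fox and A. Nayyeri, "Minimum cuts in surface graphs," SIAM J. Comput. 52 (2023); arXiv:1910.04278.

[8] H.-C. Chang and J. Erickson, "Untangling planar curves," Discrete Comput. Geom. 58 (2017); arXiv:1702.00146.

[9] B. Mohar and C. Thomassen, Graphs on Surfaces (Johns Hopkins University Press, 2001).

[10] N. Alon, P. Seymour and R. Thomas, "A separator theorem for nonplanar graphs," J. Amer. Math. Soc. 3 (1990).

[11] J. V. Whittaker, "A mountain-climbing problem," Canad. J. Math. 18 (1966).

[12] M. Karchmer and A. Wigderson, "On span programs," Proc. 8th Structure in Complexity Theory Conference (1993).

[13] A. A. Razborov, "Lower bounds on the complexity of symmetric Boolean functions of contact-rectifier circuits," Mat. Zametki 48, 6 (1990).

[14] A. Lehman, "A solution of the Shannon switching game," J. Soc. Indust. Appl. Math. 12 (1964).
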